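\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\afrak}{\mathfrak{a}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the $O(1/k)$ Bound for\\ Non-Linear Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-time-scale stochastic approximation, a fast iterate tracks a fixed point that depends on a slow iterate. For contractive Lipschitz maps, Chandak (2025) proved that the mean square error is $\mathcal{O}(1/k)$ when both stepsizes are of order $1/k$, and $\mathcal{O}(1/k^\afrak)$ when the faster one is of order $1/k^\afrak$. We prove both bounds by one short argument, under the same assumptions on the maps and the noise and for a larger set of stepsizes. The idea is to measure the tracking error by the distance from the pair of iterates to the graph of the fast fixed point. Centered noise raises the mean squared distance to any set by at most its variance, so it does not matter that this graph may have corners. The triangle inequality and a single induction finish the proof. No averaged noise, auxiliary iterates or separate boundedness argument are needed.
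\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic approximation (SA) solves a fixed point equation by taking small steps along noisy evaluations of the map \cite{RM}. Many algorithms in reinforcement learning and optimization must solve two such equations together, and they do so with two stepsizes \cite{Borkar}:
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(f(x_k,y_k)-x_k+M_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)-y_k+M'_{k+1}\big).
\end{aligned}
\end{equation}
The terms $M_{k+1}$ and $M'_{k+1}$ are martingale differences, and $\beta_k$ is small compared with $\alpha_k$. The fast iterate $x_k$ follows the fixed point $x^*(y_k)$ of $f(\cdot,y_k)$, while the slow iterate $y_k$ approaches the fixed point $y^*$ of $g(x^*(\cdot),\cdot)$.

We study the mean square error when these two maps are contractions. The obstacle is that $x^*(\cdot)$ is only Lipschitz. The slow noise has mean zero, but its effect on $x^*(y_k)$ does not, and no Taylor expansion is available to show that this bias is small. Chandak \cite{Chandak} overcame the obstacle by subtracting a running average of the slow noise from $y_k$ and analyzing the corrected iterates. We show that one can keep the original iterates and change the measure of error instead.

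\subsection{Main Contributions}
We give a new proof of the two main theorems of \cite{Chandak}.
\begin{enumerate}
\item \textbf{Stepsizes of the same order.} If $\alpha_k$ and $\beta_k$ are of order $1/k$ and their ratio is small enough, the error is $\mathcal{O}(1/k)$ (Theorem~\ref{thm:one}).
\item \textbf{Separated time-scales.} If $\alpha_k$ is of order $1/k^\afrak$ and $\beta_k$ is of order $1/k$, the error is $\mathcal{O}(1/k^\afrak)$ (Theorem~\ref{thm:two}). The proof covers all $\afrak\in(0,1)$, where \cite{Chandak} has $\afrak\in(0.5,1)$.
\end{enumerate}
The contribution is the proof. We replace the tracking error $\|x-x^*(y)\|$ by
\[
P(x,y)=\inf_{z}\big(\|x-x^*(z)\|^2+16\ell^2\|y-z\|^2\big)^{1/2},
\]
where $\ell$ is a Lipschitz constant of $x^*(\cdot)$. The two quantities agree up to a factor of two. But $P$ is the distance to a set, and so the noise of each step can be disposed of within that step.

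This removes several stages of the earlier argument: constructing the averaged noise, bounding its variance, carrying the resulting perturbations through both recursions, and converting back to the true iterates. We also never unroll a recursion. One induction from $k$ to $k+1$ treats both stepsize regimes and the state-dependent noise. Four short lemmas take the place of the nine in \cite{Chandak}, and no result of that paper is assumed.

\subsection{Outline and Notation}
Section~\ref{sec:formulation} lists the assumptions and Section~\ref{sec:main} states the theorems. Section~\ref{sec:outline} presents the four lemmas, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Related Works}
\textbf{Separated time-scales:}\quad Doan \cite{Doan} proved an $\mathcal{O}(1/k^{2/3})$ bound for non-linear iterations, and \cite{CHB} extended it to arbitrary norms and Markov noise. The $\mathcal{O}(1/k^\afrak)$ bound is from \cite{Chandak}. The slow iterate converges faster under local linearity \cite{HLZ}, but Sarkar and Aggarwal \cite{SA} show that the exponent $\afrak\in(0.5,1)$ cannot be improved for general Lipschitz maps.

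\textbf{Stepsizes of the same order:}\quad The rate $\mathcal{O}(1/k)$ was obtained in \cite{ShenChen} for smooth $x^*(\cdot)$, and in \cite{DoanFast} for an algorithm with extra averaging steps. Smoothness was removed in \cite{Huang} for constant stepsizes tuned to a horizon, and in \cite{Chandak} for the present setting.

\textbf{Averaged noise:}\quad The closest work is \cite{Chandak}, which contains the only proof of the full statements that we know of. Its method was later used for an elementary treatment of a single iteration in an arbitrary norm \cite{Chandak26}. Both papers control state-dependent noise inductively, and we borrow that idea. Singh, Borkar and Moulines \cite{SBM} obtain almost sure rates for projected two-time-scale iterations, using coupled inequalities for the unsquared errors of noise-corrected iterates and a joint induction. Our Lemmas~\ref{lem:drift} and~\ref{lem:induction} have a similar shape but need no noise correction.

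\textbf{Distances and envelopes:}\quad Lemma~\ref{lem:noise} is a classical fact. It expresses the semiconcavity of squared distance functions \cite{CS}, and the same comparison with a nearest point underlies Blackwell's approachability theorem \cite{Blackwell}. The distance of SA iterates to a smooth manifold is studied in \cite{DDJ}. One can also view $P^2$ as a Moreau envelope, in $y$, of the squared tracking error. Such envelopes serve as Lyapunov functions in \cite{DD,CMSS,NM}, and \cite{CHB} uses one in the two-time-scale setting to smooth the norm. We have not seen them used to deal with the lack of smoothness of $x^*(\cdot)$ in \eqref{iter}.

\section{Problem Formulation}\label{sec:formulation}
Let $x_k\in\RR^{d_1}$ and $y_k\in\RR^{d_2}$ follow \eqref{iter}. The initial point may be deterministic or any square integrable random vector. The four assumptions below are those of \cite{Chandak}.

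\begin{assumption}\label{as:f}
There is $\lambda\in[0,1)$ such that $\|f(x_1,y)-f(x_2,y)\|\le\lambda\|x_1-x_2\|$ for all $x_1,x_2,y$.
\end{assumption}
By Banach's theorem, $f(\cdot,y)$ has exactly one fixed point, which we call $x^*(y)$.

\begin{assumption}\label{as:g}
There is $\mu\in[0,1)$ such that $\|g(x^*(y_1),y_1)-g(x^*(y_2),y_2)\|\le\mu\|y_1-y_2\|$ for all $y_1,y_2$.
\end{assumption}
Let $y^*$ be the fixed point of $g(x^*(\cdot),\cdot)$, and let $x^*=x^*(y^*)$.

\begin{assumption}\label{as:lip}
There is $L>0$ such that, for all $x_1,x_2,y_1,y_2$,
\[
\|f(x_1,y_1)-f(x_2,y_2)\|+\|g(x_1,y_1)-g(x_2,y_2)\|\le L\big(\|x_1-x_2\|+\|y_1-y_2\|\big).
\]
\end{assumption}

\begin{assumption}\label{as:noise}
Let $\FF_k=\sigma(x_0,y_0,M_i,M'_i:i\le k)$. There is $\cc_1\ge0$ such that, for all $k\ge 0$, we have $\EE[M_{k+1}\mid\FF_k]=0$, $\EE[M'_{k+1}\mid\FF_k]=0$ and
\[
\EE\big[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\FF_k\big]\le\cc_1\big(1+\|x_k\|^2+\|y_k\|^2\big).
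\]
\end{assumption}

Since $f$ and $g$ grow at most linearly, each step of \eqref{iter} preserves square integrability. All second moments below are therefore finite. We use the constants $\lambda'=1-\lambda$, $\mu'=1-\mu$ and
\begin{gather*}
\ell=\max\Big\{\frac{L}{\lambda'},\frac14\Big\},\qquad \gamma_0=\frac{\lambda'\mu'}{64\ell^2},\\
\kappa=12+\frac{16\ell^2(2\ell^2+1)}{\mu'^2},\qquad B=\frac{8\cc_1}{\lambda'}\big(1+2\|x^*\|^2+2\|y^*\|^2\big).
\end{gather*}

\subsection{Applications}
Polyak averaging of an iteration with a contraction $F$ is the case $f(x,y)=F(x)$, $g(x,y)=x$, for which $\mu=0$. We refer to \cite[Section~2.1]{Chandak} for further uses of these assumptions, among them gradient descent-ascent and Lagrangian optimization.

\section{Main Results}\label{sec:main}
We bound the three errors considered in \cite{Chandak} together, through their sum
\[
\Delta_k=\|x_k-x^*(y_k)\|^2+\|y_k-y^*\|^2+\|x_k-x^*\|^2 .
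\]

\subsection{$\alpha_k=\mathcal{O}(1/k)$}
\begin{assumption}\label{as:one}
The stepsizes are $\alpha_k=\alpha/(k+K)$ and $\beta_k=\beta/(k+K)$, with $\alpha,K>0$, $\beta\ge2/\mu'$ and $\beta/\alpha\le\gamma_0$.
\end{assumption}

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:f}--\ref{as:noise} and~\ref{as:one}, there is a constant $C$ such that
\[
\EE[\Delta_k]\le\frac{C}{k+K}\qquad\text{for all }k\ge0.
\]
\end{theorem}

\subsection{$\alpha_k=\mathcal{O}(1/k^\afrak)$ for $\afrak\in(0,1)$}
\begin{assumption}\label{as:two}
The stepsizes are $\alpha_k=\alpha/(k+K)^\afrak$ and $\beta_k=\beta/(k+K)$, with $\afrak\in(0,1)$, $\alpha,K>0$ and $\beta\ge2/\mu'$.
\end{assumption}

\begin{theorem}\label{thm:two}
Under Assumptions~\ref{as:f}--\ref{as:noise} and~\ref{as:two}, there is a constant $C$ such that
\[
\EE[\Delta_k]\le\frac{C}{(k+K)^\afrak}\qquad\text{for all }k\ge0.
\]
\end{theorem}

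\begin{remark}
These statements contain Theorems~1 and~2 of \cite{Chandak}. That paper requires $K$ to be large in both theorems. In the first it also requires, with $L_0=L/\lambda'$,
\[
\frac\beta\alpha\le\frac{\lambda'\mu'}{8LL_0+64L_0^2+4+14L^2}.
\]
The right side is at most $\gamma_0$, because $64\ell^2=\max\{64L_0^2,4\}$. As in \cite{Chandak}, the constant $C$ has a closed form, free of the dimensions, once $K$ exceeds an explicit threshold (Appendix~\ref{app:constants}). We have not optimized it and do not claim that it improves on the constants there.
\end{remark}

\section{Proof Outline}\label{sec:outline}
Both theorems say that $\EE[\Delta_k]=\mathcal{O}(\alpha_k)$, and we prove them together. From now on, Assumptions~\ref{as:f}--\ref{as:noise} hold along with Assumption~\ref{as:one} or~\ref{as:two}. In the former case we put $\afrak=1$.

Equip $\RR^{d_1}\times\RR^{d_2}$ with the inner product norm $(\|x\|^2+16\ell^2\|y\|^2)^{1/2}$, and let $\GG=\{(x^*(z),z):z\in\RR^{d_2}\}$. Our measures of the fast and slow errors are
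\[
P(x,y)=\dist\big((x,y),\GG\big),\qquad Q(y)=\frac{\mu'}{4\ell}\|y-y^*\|.
\]
Write $P_k=P(x_k,y_k)$, $Q_k=Q(y_k)$ and
\[
W_k=\max\big\{\EE[P_k^2],\,\EE[Q_k^2]\big\}.
\]
The first lemma shows that a bound on $W_k$ is all we need.

\begin{lemma}\label{lem:compare}
\begin{enumerate}[label=(\alph*)]
\item The map $x^*(\cdot)$ is $\ell$-Lipschitz.
\item $P(x,y)\le\|x-x^*(y)\|\le2P(x,y)$ for all $x,y$.
\item $\EE[\Delta_k]\le\kappa W_k$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

The second lemma handles the noise. It asks for no convexity or smoothness of the set.

\begin{lemma}\label{lem:noise}
Let $S$ be a nonempty subset of a finite-dimensional inner product space with norm $|\cdot|$. Let $w$ and $\xi$ be square integrable random vectors and $\FF$ a $\sigma$-field such that $w$ is $\FF$-measurable and $\EE[\xi\mid\FF]=0$. Then
\[
\EE\big[\dist(w+\xi,S)^2\big]\le\EE\big[\dist(w,S)^2\big]+\EE\big[|\xi|^2\big].
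\]
\end{lemma}

\textbf{Intuition behind the Distance to the Graph:}\quad Take $x^*(y)=|y|$ on the real line and the point $(x,y)=(-\delta,0)$ with $\delta>0$. Add noise $\pm\beta_k$ to $y$. For either sign, the squared tracking error grows from $\delta^2$ to $\delta^2+2\delta\beta_k+\beta_k^2$, so centered noise has a first order cost. In contrast, $P^2$ grows from $\delta^2$ to at most $\delta^2+16\ell^2\beta_k^2$, because the new point may still be compared with the corner $(0,0)$. The tracking error forces the reference point on $\GG$ to follow the noise, whereas the distance lets it stay in place.

It remains to check that $P$ still contracts along the mean step
\[
x_k^+=x_k+\alpha_k\big(f(x_k,y_k)-x_k\big),\qquad y_k^+=y_k+\beta_k\big(g(x_k,y_k)-y_k\big).
\]
Fix an index $k_0\ge 0$ such that
\begin{equation}\label{small}
\alpha_k\le1,\qquad\beta_k\le\gamma_0\alpha_k,\qquad16\cc_1\kappa\alpha_k\le\lambda'\qquad\text{for all }k\ge k_0 .
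\end{equation}
Such an index exists because $\alpha_k\to0$, and $\beta_k/\alpha_k$ either is at most $\gamma_0$ throughout or tends to zero. Put $t_k=\lambda'\alpha_k$ and $s_k=\mu'\beta_k$. Since $4\ell\ge1$, condition \eqref{small} gives
\begin{equation}\label{order}
s_k\le\beta_k\le\frac{t_k}4\le\frac{\alpha_k}4\le\frac14\qquad\text{and}\qquad4\ell\beta_k\le\alpha_k\qquad\text{for all }k\ge k_0 .
\end{equation}

\begin{lemma}\label{lem:drift}
For all $k\ge k_0$,
\[
P(x_k^+,y_k^+)\le\Big(1-\frac{t_k}2\Big)P_k+\frac{t_k}8(P_k+Q_k),\qquad
Q(y_k^+)\le(1-s_k)Q_k+\frac{s_k}2P_k .
\]
\end{lemma}

The coefficients in these two inequalities sum to $1-t_k/4$ and $1-s_k/2$. A common bound on the two errors therefore shrinks along the mean step. The last lemma shows that this gain pays for both the noise and the decrease of $\alpha_k$.

\begin{lemma}\label{lem:induction}
Let $\Gamma\ge B$ and $k\ge k_0$. If $W_k\le\Gamma\alpha_k$, then $W_{k+1}\le\Gamma\alpha_{k+1}$.
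\end{lemma}

The theorems follow by choosing $\Gamma$ large enough to start the induction (Appendix~\ref{app:main}).

\section{Conclusion and Future Directions}\label{sec:conc}
Once the fast error is measured by the distance to the graph of $x^*(\cdot)$, the mean square bounds of \cite{Chandak} follow from a one-step estimate on the original iterates. The slow noise then costs only its variance, as it would if $x^*(\cdot)$ were affine.

Lemma~\ref{lem:noise} relies on an inner product and on conditionally centered noise. We have not treated other norms, Markov noise or high probability bounds. Noise averaging is useful for such questions \cite{Chandak26,SBM}, and it would be interesting to know whether the distance to the graph shortens those arguments too.

\appendix
\section{Proofs from Section~\ref{sec:outline}}\label{app:lemmas}

\subsection{Proof for Lemma~\ref{lem:compare}}
(a) This is standard. Since $x^*(y_i)=f(x^*(y_i),y_i)$, Assumptions~\ref{as:f} and~\ref{as:lip} give
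\[
\|x^*(y_1)-x^*(y_2)\|\le\lambda\|x^*(y_1)-x^*(y_2)\|+L\|y_1-y_2\|.
\]
Rearrange and use $L\le\lambda'\ell$.

(b) The first inequality holds because $(x^*(y),y)\in\GG$. For the second, part (a) gives, for every $z$,
\[
\|x-x^*(y)\|\le\|x-x^*(z)\|+\ell\|y-z\|\le2\big(\|x-x^*(z)\|^2+16\ell^2\|y-z\|^2\big)^{1/2}.
\]

(c) By (a), $\|x_k-x^*\|^2\le2\|x_k-x^*(y_k)\|^2+2\ell^2\|y_k-y^*\|^2$. By (b), it follows that
\[
\Delta_k\le12P_k^2+(2\ell^2+1)\|y_k-y^*\|^2=12P_k^2+(\kappa-12)Q_k^2 .
\]
Take expectations.\qed

\subsection{Proof for Lemma~\ref{lem:noise}}
For each fixed $p\in S$, almost surely,
\[
\EE\big[\dist(w+\xi,S)^2\mid\FF\big]\le\EE\big[|w-p+\xi|^2\mid\FF\big]=|w-p|^2+\EE\big[|\xi|^2\mid\FF\big].
\]
Take the infimum over $p$ in a countable dense subset of $S$, and then take expectations.\qed

\subsection{Proof for Lemma~\ref{lem:drift}}
We drop the index $k$ from everything except the stepsizes.

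\textbf{Slow error.} Compare $g(x,y)$ with $g(x^*(y),y)$. Assumptions~\ref{as:g} and~\ref{as:lip}, Lemma~\ref{lem:compare}(b) and $L\le\ell$ give
\begin{equation}\label{gbound}
\|g(x,y)-y^*\|\le2\ell P+\mu\|y-y^*\|.
\end{equation}
Since $y^+=(1-\beta_k)y+\beta_kg(x,y)$, we get $\|y^+-y^*\|\le(1-s)\|y-y^*\|+2\ell\beta_kP$. Multiplying by $\mu'/(4\ell)$ proves the bound on $Q(y^+)$. From \eqref{gbound} and $\beta_k\le\gamma_0\alpha_k$ we also get
\begin{equation}\label{move}
\ell\|y^+-y\|\le\ell\beta_k\big(2\ell P+2\|y-y^*\|\big)\le\frac{8\ell^2\beta_k}{\mu'}(P+Q)\le\frac t8(P+Q).
\end{equation}

\textbf{Fast error.} Fix any $z\in\RR^{d_2}$ and set
\[
u=\|x-x^*(z)\|,\qquad v=\ell\|y-z\|,\qquad R=\sqrt{u^2+(4v)^2}.
\]
Since $x^*(z)=f(x^*(z),z)$ and $L\le\lambda'\ell$,
\[
\|x^+-x^*(z)\|\le(1-\alpha_k)u+\alpha_k\big(\lambda u+L\|y-z\|\big)\le(1-t)u+tv .
\]
We compare $(x^+,y^+)$ with the point of $\GG$ at $z^+=z+t(y-z)+(y^+-y)$. Lemma~\ref{lem:compare}(a) gives $\|x^*(z^+)-x^*(z)\|\le tv+\ell\|y^+-y\|$, and we have $y^+-z^+=(1-t)(y-z)$. Hence
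\[
\|x^+-x^*(z^+)\|\le(1-t)u+2tv+\ell\|y^+-y\|,\qquad4\ell\|y^+-z^+\|=(1-t)\,4v .
\]
By the triangle inequality in $\RR^2$ and $v\le R/4$,
\[
P(x^+,y^+)\le(1-t)R+2tv+\ell\|y^+-y\|\le\Big(1-\frac t2\Big)R+\ell\|y^+-y\| .
\]
The infimum of $R$ over $z$ is $P$, so \eqref{move} completes the proof.\qed

\subsection{Proof for Lemma~\ref{lem:induction}}
Write $t=t_k$, $s=s_k$ and $\sigma^2=\EE[\|M_{k+1}\|^2+\|M'_{k+1}\|^2]$. By Assumption~\ref{as:noise}, Lemma~\ref{lem:compare}(c) and \eqref{small},
\begin{equation}\label{variance}
\sigma^2\le\cc_1\big(1+2\|x^*\|^2+2\|y^*\|^2+2\EE[\Delta_k]\big)\le\frac{\lambda'B}8+2\cc_1\kappa\Gamma\alpha_k\le\frac{\lambda'\Gamma}4 .
\end{equation}
We have $(x_{k+1},y_{k+1})=(x_k^+,y_k^+)+(\alpha_kM_{k+1},\beta_kM'_{k+1})$. Apply Lemma~\ref{lem:noise} with $\FF=\FF_k$, once to this pair with $S=\GG$ and once to its second component with $S=\{y^*\}$. Since $4\ell\beta_k\le\alpha_k$ and $4\ell\ge1$, this gives
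\[
\EE[P_{k+1}^2]\le\EE\big[P(x_k^+,y_k^+)^2\big]+\alpha_k^2\sigma^2,\qquad
\EE[Q_{k+1}^2]\le\EE\big[Q(y_k^+)^2\big]+s^2\sigma^2 .
\]
Bound the first terms by Lemma~\ref{lem:drift} and the triangle inequality in $L^2$. Bound the second terms by \eqref{variance} and $s\le\alpha_k$. The result is
\[
\EE[P_{k+1}^2]\le\Big[\Big(1-\frac t4\Big)^2+\frac t4\Big]\Gamma\alpha_k,\qquad
\EE[Q_{k+1}^2]\le\Big[\Big(1-\frac s2\Big)^2+\frac s4\Big]\Gamma\alpha_k .
\]
By \eqref{order}, $4s\le t\le1$. So the first bracket is at most $1-t/8\le1-s/2$, and the second is also at most $1-s/2$. Finally, $\mu'\beta\ge2$ and $\afrak\le1$ give
\[
1-\frac s2\le1-\frac1{k+K}\le\frac{k+K}{k+K+1}\le\frac{\alpha_{k+1}}{\alpha_k}.
\]
Therefore $W_{k+1}\le\Gamma\alpha_{k+1}$.\qed

\section{Proofs for Theorem~\ref{thm:one} and Theorem~\ref{thm:two}}\label{app:main}
Take $\Gamma=\max\{B,\,W_{k_0}/\alpha_{k_0}\}$. Lemma~\ref{lem:induction} and induction give $W_k\le\Gamma\alpha_k$ for all $k\ge k_0$. By Lemma~\ref{lem:compare}(c),
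\[
\EE[\Delta_k]\le\frac{\kappa\Gamma\alpha}{(k+K)^\afrak}\qquad\text{for all }k\ge k_0 .
\]
Each of the finitely many values $\EE[\Delta_k]$ with $k<k_0$ is finite. Enlarging the constant therefore extends the bound to all $k\ge0$. The case $\afrak=1$ is Theorem~\ref{thm:one}, and the case $\afrak<1$ is Theorem~\ref{thm:two}.\qed

\subsection{Values of Constants}\label{app:constants}
Condition \eqref{small} holds with $k_0=0$ provided that
\begin{equation}\label{threshold}
K^\afrak\ge\alpha\max\Big\{1,\frac{16\cc_1\kappa}{\lambda'}\Big\}\qquad\text{and}\qquad K^{1-\afrak}\ge\frac{\beta}{\gamma_0\alpha}.
\end{equation}
Let $S_0=\EE[\|x_0-x^*(y_0)\|^2+\|y_0-y^*\|^2]$. Then $W_0\le S_0$, so under \eqref{threshold} both theorems hold with
\[
C=\kappa\max\{\alpha B,\;K^\afrak S_0\}.
\]

For $\afrak=1$, the second condition in \eqref{threshold} is part of Assumption~\ref{as:one}. The first follows from the lower bound on $K$ in \cite[Theorem~1]{Chandak}, which implies
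\[
K\ge4\alpha+\frac{64\cc_1(2L_0^2+1)\alpha^2}{\mu'\beta}
\ge4\alpha+\frac{16\cc_1\alpha}{\lambda'}\cdot\frac{256\ell^2(2L_0^2+1)}{\mu'^2}
\ge4\alpha+\frac{16\cc_1\kappa\alpha}{\lambda'}.
\]
Here the second inequality uses $\beta/\alpha\le\gamma_0$, and the third uses $12\le192\ell^2$ and $16(2\ell^2+1)\le18(2L_0^2+1)$.

\end{document}
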